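# Frequency Sharing on Lie Groups: Upper and Lower Bounds for Blind Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Taringoo's extremum seeking algorithm synchronizes $m$ blind agents on a connected $n$ dimensional Lie group with $nm$ distinct dither frequencies. We determine how far this number can be lowered without changing the update law. The setting is local practical synchronization for a smooth invariant cost with a nondegenerate minimum. The frequencies may depend on the cost and the accuracy, the dither amplitude $a$ is small, and measurement errors up to a small multiple of $a^2$ must be tolerated. Let $\mathfrak g$ be the Lie algebra and $b=\dim\mathfrak g/[\mathfrak g,\mathfrak g]$. If $b\ge1$ and $m\ge 9n^3$, the least number of frequencies is exactly $b(m-1)$, and fewer fail even with exact measurements. If $b=0$, as for $SO(3)$ and $SE(3)$, the least number has order $\sqrt m$; here the lower bound uses the error tolerance. On $SO(3)$, fewer than $\sqrt{6m}+5$ frequencies suffice.

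## I. Introduction

A blind agent observes no other agent and receives only the current value of a common synchronization cost. Taringoo [1] showed that such agents can be synchronized on a connected Lie group by extremum seeking, see [2]. His analysis gives each axis of each agent a private frequency, so that the averaged system is close to a gradient system. One frequency per parameter remains the standard choice, see [3], [4]. Using both a sine and a cosine at each frequency saves a factor of two, see [5]. Kutadinata, Moase and Manzie [6] allow two agents in a game to use the same dither if their effect on each other's cost is sufficiently weak. That hypothesis does not fit agents that all measure one cost.

In this paper we show that noncommutativity of the group permits much more sharing, with no assumption of weak coupling. Suppose that any two agents have at most one frequency in common. A pair of frequencies then identifies an agent. The beat of this pair in the measured cost carries the derivative of the cost along a Lie bracket of that agent alone. Although the algorithm of [1] has no demodulator for beats, we prove that it descends along these brackets at fourth order in the amplitude $a$, for suitable frequencies in a narrow band. For example, for a cost with a nondegenerate minimum, local practical synchronization of 1000 agents on $SO(3)$ is possible with 79 frequencies in place of 3000. The price is a convergence time $O(a^{-4})$, against the time scale $a^{-2}$ of the gradient system in [1].

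We also prove two lower bounds for this algorithm. A conservation law shows that $b(m-1)$ frequencies are always needed. A fixed point argument shows that more than $\sqrt{m-1}-1$ are needed if measurement errors of order $a^2$ are to be tolerated as $a\to0$. This is the order of the signal that the dither itself produces at synchronization. For large $m$, our construction meets the first bound exactly when $b\geq 1$ and the second up to a constant when $b=0$. We do not settle the case $b=0$ with exact measurements.

Several ingredients have precedents. Generating brackets by sinusoids is classical, see [7], and ensemble control uses brackets to steer many spins with common open loop inputs, see [8]. Extremum seeking along brackets was developed for nonholonomic plants by Suttner [9] and by Grushkovskaya and Zuyev [10], with controllers designed for that purpose. Our rank condition appears in [10], where the controller uses the state and a separate frequency for each bracket. Spacing frequencies so as to separate their intermodulation products goes back to Babcock [11]. The fixed point argument is modeled on Brockett's necessary condition for stabilization [12]. To our knowledge, neither a sublinear frequency count nor these lower bounds were known for the algorithm of [1].

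Section II formulates the problem and Section III constructs the frequency assignments. Section IV proves convergence and the lower bounds, and ends with the main result, Theorem 4. Sections V and VI treat $SO(3)$ and $SE(3)$.

## II. Preliminaries and problem formulation

Let $G$ be a connected Lie group of dimension $n\ge1$, let $e_1,\dots,e_n$ be a basis of its Lie algebra $\mathfrak g$, and let $m\ge2$. We regard $A=(A^1,\dots,A^m)\in\mathfrak g^m$ as a left invariant vector field on $G^m$, so that
$$(Af)(g)=\frac{d}{d\theta}\Big|_{\theta=0}f(g\exp\theta A),\qquad [A,B]=AB-BA .$$

The diagonal subgroup $G_c$, with Lie algebra $\mathfrak g_c$, acts on $G^m$ from the left. Let $\pi:G^m\to Q$ be the quotient map and let $o=\pi(G_c)$ be the synchronized state. Invariant functions, left invariant vector fields and right multiplications $x\mapsto xh$ with $h\in G^m$ all descend to $Q$. We keep the same symbols for them.

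**Definition 1.** We set
$$b=\dim\mathfrak g/[\mathfrak g,\mathfrak g],\qquad \mu=\min_{\gamma\in G}\dim\ker(\mathrm{Ad}_\gamma-I).$$

We have $\mu\ge1$. Indeed, $\mathrm{Ad}_{\exp\xi}\,\xi=\xi$, so the analytic function $\det(\mathrm{Ad}_\gamma-I)$ vanishes near the identity and hence on $G$. We order the basis so that $e_1,\dots,e_b$ project to a basis of $\mathfrak g/[\mathfrak g,\mathfrak g]$.

The kernel of $T_g\pi$ consists of the vectors $(\mathrm{Ad}_{g_j^{-1}}\xi)_{j}$ with $\xi\in\mathfrak g$. Since $G$ is connected,
$$(\mathrm{Ad}_{g_1^{-1}}\xi,\dots,\mathrm{Ad}_{g_m^{-1}}\xi)\equiv(\xi,\dots,\xi)\pmod{[\mathfrak g,\mathfrak g]^m}.\tag{1}$$

We use the following fixed point theorem.

**Theorem 1** (Horn [13]). *Let $S_0\subset S_1\subset S_2$ be convex subsets of a Banach space $E$, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $P:S_2\to E$ be continuous. Suppose that for some integer $M\geq1$ we have $P^i(S_1)\subset S_2$ for $1\le i\le M-1$ and $P^i(S_1)\subset S_0$ for $M\le i\le 2M-1$. Then $P$ has a fixed point in $S_0$.*

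### A. The synchronization cost

**Assumption 1.** The cost $J:G^m\to[0,\infty)$ is smooth, is $G_c$ invariant, and vanishes exactly on $G_c$. As a function on $Q$, it has a positive definite Hessian at $o$.

The Hessian condition is not imposed in [1], but it holds in both examples of that paper.

Fix $c_*>0$ such that the component $K$ of $\{J\le c_*\}\subset Q$ containing $o$ is compact and contains no critical point of $J$ other than $o$. Every small $c_*$ has this property. Write $K_c=K\cap\{J\le c\}$.

Extending a Morse chart at $o$ along the flow of a gradient-like vector field gives a chart from a neighborhood of $K$ onto an open ball, in which $J(x)=|x|^2$. In this chart the sets $K_c$ are concentric closed balls. We fix an initial level $c$ and an accuracy $\varepsilon$ with $0<\varepsilon<c<c_*$.

### B. The algorithm

**Definition 2.** A *plan with $r$ frequencies* consists of distinct frequencies $\omega_1,\dots,\omega_r>0$ with rational ratios, an assignment $\kappa(j,i)\in\{1,\dots,r\}$, and weights $\alpha_i^j>0$. Here $j=1,\dots,m$ is an agent and $i=1,\dots,n$ is an axis.

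Given a plan and an amplitude $a>0$, agent $j$ uses the dither
$$s^j(t)=\sum_{i=1}^n\alpha^j_i\sin(\omega_{\kappa(j,i)}t)\,e_i .$$
Its position is $g_j\exp(as^j(t))$, and it updates $g_j$ by
$$\dot g_j=-a\,y(t)\,g_js^j(t),\qquad y(t)=J\big(g\exp(as(t))\big)+w(t),\tag{2}$$
where $s=(s^1,\dots,s^m)$ and $w$ is an error in the broadcast value. For $w=0$, this is the algorithm of [1] with amplitudes $a^j_i=a\alpha^j_i$. In [1], $\kappa$ is required to be injective.

Collecting terms of equal frequency gives
$$s(t)=\sum_{k=1}^r\sin(\omega_kt)A_k,\qquad A_k^j=\sum_{i:\,\kappa(j,i)=k}\alpha_i^je_i .$$
The projection $x=\pi(g)$ satisfies
$$\dot x=-a\Big(J\big(x\exp(as(t))\big)+w(t)\Big)\,s(t)\big|_x .\tag{3}$$

**Definition 3.** A plan *synchronizes with margin $\nu\ge0$* at amplitude $a$ if there is a time $t_*$ with the following property. For every $t_0$ and every measurable $w$ with $|w|\le\nu$, each solution of (3) with $x(t_0)\in K_c$ stays in the interior of $K$ for $t\geq t_0$ and lies in $K_\varepsilon$ for $t\ge t_0+t_*$.

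We denote by $r_*$ the least $r$ for which some plan with $r$ frequencies synchronizes with margin $\eta a^2$, for some $\eta>0$ and all sufficiently small $a$.

Constants in $O(\cdot)$ may depend on $G$, $m$, $J$, the levels and the plan. They do not depend on $a$, $w$ or the initial state in $K$.

## III. Frequency assignments on Lie groups

The convergence proof requires the rank condition
$$\operatorname{span}\{A_k|_x,\ [A_k,A_l]|_x:\ 1\le k,l\le r\}=T_xQ\qquad\text{for all }x\in K.\tag{4}$$
It involves the assignment and the weights, but not the values of the frequencies.

**Definition 4.** An assignment is *separating* if:

(i) each agent uses $n$ different frequencies, and any two agents have at most one frequency in common;

(ii) the $b(m-1)$ pairs $(j,i)$ with $j<m$ and $i\le b$ receive different frequencies.

**Lemma 1.** *Every separating assignment admits positive weights for which (4) holds. If $b=0$, any positive weights may be used.*

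*Proof.* Let $W\subset\mathfrak g^m$ be the span of all $A_k$ and $[A_k,A_l]$. Fix an agent $j$ and axes $i\ne i'$, and put $k=\kappa(j,i)$, $l=\kappa(j,i')$. No other agent uses both $k$ and $l$. Hence $[A_k,A_l]$ has $j$th component $\alpha_i^j\alpha_{i'}^j[e_i,e_{i'}]$, and its other components vanish. It follows that $W\supset[\mathfrak g,\mathfrak g]^m$, which settles the case $b=0$.

For $b\geq1$, give weight $1$ to the pairs in (ii) and weight $\alpha$ to all others. At $\alpha=0$, the $b(m-1)$ vectors $A_k$ belonging to the pairs in (ii) project to a basis of
$$\mathfrak g^m/\big([\mathfrak g,\mathfrak g]^m+\mathfrak g_c\big).$$
This persists for small $\alpha>0$. For such $\alpha$, (1) gives $W+\ker T_g\pi=\mathfrak g^m$ at every $g$, and (4) follows. ∎

**Lemma 2.** *A separating assignment with at most $r$ frequencies exists whenever*
$$r\ge b(m-1)\quad\text{and}\quad r\ge 2n^{3/2}\sqrt m+n^2 .$$

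*Proof.* Put $\Delta=\lceil\sqrt{m/n}\,\rceil$. First give different frequencies to the pairs in (ii). Then treat the remaining pairs one at a time, maintaining three properties: no agent repeats a frequency, two agents share at most one frequency, and each frequency is used by at most $\Delta$ agents.

Suppose that agent $j$ needs another frequency. It holds at most $n-1$, so at most $(n-1)\Delta$ agents, itself included, hold one of its frequencies. Exclude all frequencies held by these agents. Also exclude the frequencies already used $\Delta$ times, of which there are fewer than $nm/\Delta$. The number excluded is less than
$$n^2\Delta+\frac{nm}{\Delta}\le 2n^{3/2}\sqrt m+n^2\le r .$$
Any remaining frequency can be given to agent $j$, and the three properties are preserved. ∎

## IV. Extremum seeking with shared frequencies

### A. Averaging to fourth order

For $w=0$, the time average of the right hand side of (3) lies in the span of the $A_k$. The averaged system of [1] therefore does not display the descent along brackets. We compute the change of $J$ over a period instead.

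**Definition 5.** The frequencies are *admissible* if $\omega_k=\omega N_k$, where $\omega>0$, the $N_k$ are odd positive integers, the sums $N_k+N_l$ with $k\le l$ are all different, and $\max_kN_k\le2\min_kN_k$.

Every band $[\Omega,(1+\delta)\Omega]$ with $\Omega>0$ and $0<\delta\le1$ contains $r$ admissible frequencies. For example, take an odd integer $N\ge2^r/\delta$, and put $N_k=N+2^k$ and $\omega=\Omega/N$.

Define the following functions on $Q$:
$$p_k=A_kJ,\qquad q_{kl}=[A_k,A_l]J,\qquad H_{kl}=\tfrac12(A_kA_l+A_lA_k)J .$$
Let $p=(p_k)$. Let $q$ and $H$ be the vectors of the $q_{kl}$ and $H_{kl}$ over the pairs $k<l$ with $[A_k,A_l]\ne0$.

**Lemma 3.** *Let the frequencies be admissible, $T=2\pi/\omega$ and $t_1=T/4$. Let $|w|\le\eta a^2$ with $0\le\eta\le1$. For small $a$, a solution of (3) with $x(t_1)=x_1\in K$ satisfies*
$$\frac{J(x(t_1+T))-J(x_1)}{T}=-\frac{a^2}{2}|p|^2-a^4J^2S+O\big((a+\eta)\,a^3(|p|+a)\big),\tag{5}$$
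*uniformly in $\eta$, where the right hand side is evaluated at $x_1$ and*
$$S=\sum_{k<l}\Big[\frac18\big(\omega_k^{-2}+\omega_l^{-2}\big)q_{kl}^2+\frac14\big(\omega_k^{-2}-\omega_l^{-2}\big)H_{kl}\,q_{kl}\Big].\tag{6}$$

*Proof.* We first remove a periodic part of the motion. Write $s=s(t)$ and
$$J_t^\pm(x)=\tfrac12\Big(J\big(x\exp(as)\big)\pm J\big(x\exp(-as)\big)\Big).$$
Then $J_t^+=J+O(a^2)$ and $J_t^-=a\,sJ+O(a^3)$, together with their derivatives in $x$.

Let $\Phi_t$ be the flow of $X_t=-aJ_t^+s$ starting at time $t_1$. For small $a$, it is defined near $K$ for $-T\le t\le2T$. Since $X_{-t}=-X_t$, uniqueness of solutions shows that every integral curve of $X_t$ is even in $t$. Its values at $\pm T/2$ thus agree, so it is $T$ periodic. Consequently $\Phi_{t_1+T}$ is the identity.

Put
$$\sigma=\sigma(t)=-\sum_k\omega_k^{-1}\cos(\omega_kt)A_k .$$
Then $\dot\sigma=s$, and $\sigma(t_1)=0$ because the $N_k$ are odd. In the chart of Section II,
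$$\Phi_t=\mathrm{id}-aJ\sigma+O(a^2)$$
in the $C^1$ norm. Hence the pullback of $s$ is
$$\Phi_t^*s=s-a[J\sigma,s]+O(a^2)=s-aJ\,[\sigma,s]+a\,(sJ)\,\sigma+O(a^2).$$

Now set $x(t)=\Phi_t(z(t))$. The curves $z$ and $x$ agree at $t_1$ and at $t_1+T$, and
$$\dot z=-a\big(J_t^-(\Phi_t(z))+w\big)\,(\Phi_t^*s)\big|_z .$$
In particular, $z(t)=x_1+O(a^2)$ throughout the period. Therefore
$$\frac{d}{dt}J(z)=-a^2\Big(u+av_1+\frac wa+O(a^2)\Big)\Big(u+av_2+O(a^2)\Big),$$
where the functions
$$u=sJ,\qquad v_1=-J\cdot(\sigma sJ),\qquad v_2=-J\cdot([\sigma,s]J)+(sJ)(\sigma J)$$
are evaluated at $x_1$. Since $u=O(|p|)$ and $|w/a|\le\eta a$, we obtain
$$\frac{d}{dt}J(z)=-a^2u^2-a^3u(v_1+v_2)-a^4J^2(\sigma sJ)([\sigma,s]J)+O\big((a+\eta)a^3(|p|+a)\big).$$

It remains to average over the period. The mean of $u^2$ is $|p|^2/2$. The term $u(v_1+v_2)$ is cubic in $(s,\sigma)$. It changes sign under $t\mapsto t+T/2$, so its mean is zero.

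For the third term, put
$$\phi_{kl}=\cos(\omega_kt)\sin(\omega_lt)=\tfrac12\sin\big((\omega_l+\omega_k)t\big)+\tfrac12\sin\big((\omega_l-\omega_k)t\big).$$
Then
$$\sigma sJ=-\sum_{k,l}\omega_k^{-1}\phi_{kl}\,\big(H_{kl}+\tfrac12q_{kl}\big),\qquad [\sigma,s]J=-\sum_{k\ne l}\omega_k^{-1}\phi_{kl}\,q_{kl}.$$
By admissibility, the sums of two frequencies are distinct, the positive differences are distinct, and each difference is smaller than each sum. Thus, for $k'\ne l'$, the mean of $\phi_{kl}\phi_{k'l'}$ is $1/4$ if $(k,l)=(k',l')$ and zero otherwise. In the case $(k,l)=(l',k')$, the contributions of the sum and the difference cancel. The mean of $(\sigma sJ)([\sigma,s]J)$ is therefore
$$\frac14\sum_{k\ne l}\omega_k^{-2}\big(H_{kl}+\tfrac12q_{kl}\big)q_{kl}.$$
This equals $S$, because $H_{kl}$ is symmetric and $q_{kl}$ is antisymmetric. ∎

The first term in (6) is the descent along brackets. The second has no definite sign, and we control it by keeping the frequencies close together.

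### B. Stability on the quotient manifold

**Theorem 2.** *Let Assumption 1 hold, and fix an assignment and weights satisfying (4). There exists $\delta\in(0,1]$ with the following property. For every $\Omega>0$ and all admissible frequencies in $[\Omega,(1+\delta)\Omega]$, there are $\eta,a_0>0$ such that the plan synchronizes with margin $\eta a^2$ for $0<a<a_0$, with $t_*=O(a^{-4})$.*

*If $H(o)=0$, then $\delta$ can be chosen independently of $c$ and $\varepsilon$.*

*Proof.* Put $\rho=(|p|^2+|q|^2)^{1/2}$. In the chart $J=|x|^2$, condition (4) and compactness give $\rho\ge c_0|x|$ on $K$ for some $c_0>0$. Let $\Sigma=K\cap\{J\ge\varepsilon/2\}$, and choose $\delta\in(0,1]$ such that
$$16\,\delta\,|H|\le\rho\quad\text{on }\Sigma .\tag{7}$$
If $H(o)=0$, then $|H|=O(|x|)$, and one $\delta$ gives (7) on all of $K$.

For frequencies in the band, $\omega_k^{-2}\ge1/(4\Omega^2)$ and $|\omega_k^{-2}-\omega_l^{-2}|\le2\delta/\Omega^2$. By (6) and (7), on $\Sigma$,
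$$S\ge\frac{|q|^2}{16\Omega^2}-\frac{\delta|H||q|}{2\Omega^2}\ge\frac{2|q|^2-\rho^2}{32\Omega^2}=\frac{\rho^2-2|p|^2}{32\Omega^2}.$$
Suppose that $ac_*\le2\Omega$. Since $J\rho$ has a positive lower bound on $\Sigma$, there is $\beta>0$, independent of $a$, such that on $\Sigma$
$$\frac{a^2}2|p|^2+a^4J^2S\ \ge\ \frac{a^2}{4}|p|^2+\frac{a^4J^2\rho^2}{32\Omega^2}\ \ge\ 2\beta a^2(|p|+a)^2 .$$
The remainder in (5) is at most $C(a+\eta)a^2(|p|+a)^2$ in absolute value. Choose $\eta$ and $a_0$ so small that $C(a_0+\eta)\le\beta$. Then
$$J(x(t_1+T))-J(x(t_1))\le-\beta Ta^4\qquad\text{whenever }x(t_1)\in\Sigma .\tag{8}$$
By periodicity, (8) holds at every sampling time in $t_1+T\mathbb Z$.

Over an interval of length at most $T$ starting in $K$, the cost changes by at most $C'a$. Decrease $a_0$ so that
$$2C'a_0<\min\{c_*-c,\ \varepsilon/2\}.$$
A solution starting in $K_c$ has $J\le c+C'a$ at its first sampling time. By (8), the sampled values decrease until one is below $\varepsilon/2$, which takes time $O(a^{-4})$. All later sampled values are at most $\varepsilon/2+C'a$, because an increase is possible only from below $\varepsilon/2$. Adding $C'a$ for the times between samples, we find that the solution stays in the interior of $K$ and, after time $O(a^{-4})$, in $K_\varepsilon$. ∎

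### C. Lower bounds

The results of this subsection apply to every plan. They impose no nonresonance or bandwidth condition.

**Proposition 1.** *Under Assumption 1, a plan with $r<b(m-1)$ frequencies does not synchronize at any amplitude, even with margin zero.*

*Proof.* The subspace $[\mathfrak g,\mathfrak g]^m+\mathfrak g_c$ has codimension $b(m-1)$ in $\mathfrak g^m$. Hence some nonzero linear form vanishes on it and on $A_1,\dots,A_r$. Extend this form to a left invariant one-form on $G^m$. It is closed because it annihilates all brackets, and it annihilates $\ker T\pi$ by (1). It therefore descends to a closed, nowhere vanishing one-form on $Q$.

On the ball that contains $K$, this form is the differential of a function $f$. Since $A_kf=0$ for all $k$, the function $f$ is constant along solutions of (3) that stay in $K$. Since $df$ never vanishes, $\max_{K_c}f>\max_{K_\varepsilon}f$. A solution that starts at a maximizer of $f$ on $K_c$ cannot reach $K_\varepsilon$ while staying in $K$. ∎

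For the second bound, fix a plan, a period $T$ of $s$, and an integer $d\ge1$. Let $D=1+r+\dots+r^d$, and let $\zeta(x)\in\mathbb R^D$ list the values
$$(A_{k_1}\cdots A_{k_i}J)(x),\qquad 0\le i\le d,\quad 1\le k_1,\dots,k_i\le r .$$
Its entry for $i=0$ is $\zeta_0(x)=J(x)$. The next lemma shows that a small measurement error can make the motion over a period depend on the state only through $\zeta(x)$.

**Lemma 4.** *There is $C>0$ such that, for each sufficiently small $a$, there is a smooth map $h:\mathbb R^D\to G^m$ with the following property. For every $x\in K$, some error $w$ with $|w|\le Ca^{d+1}$ steers (3) from $x$ at time $0$ to $x\,h(\zeta(x))$ at time $T$.*

*Proof.* For $y\in C[0,T]$, let $h_y(t)\in G^m$ solve $\dot h_y=-ay(t)h_ys(t)$, starting at the identity. This left invariant equation has a solution on all of $[0,T]$. For a smooth function $f$ on $Q$,
$$f(xh_y(t))=f(x)-a\int_0^ty(\tau)\,(s(\tau)f)(xh_y(\tau))\,d\tau .$$
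Apply Taylor's formula along $\exp(as(t))$ and iterate this identity. Uniformly for $x\in K$ and $\|y\|_\infty\le c_*+1$, we obtain the Chen–Fliess expansion
$$J\big(xh_y(t)\exp(as(t))\big)=F(\zeta(x),y)(t)+O(a^{d+1}),\tag{9}$$
where
$$F(\zeta(x),y)(t)=\sum_{i+l\le d}\frac{(-1)^ia^{i+l}}{l!}\int_{0<\tau_1<\dots<\tau_i<t}y(\tau_1)\cdots y(\tau_i)\,\big(s(\tau_1)\cdots s(\tau_i)s(t)^lJ\big)(x)\,d\tau .$$
Expanding each $s$ in the $A_k$ expresses $F$ as a linear function of $\zeta(x)$. This defines $F(\zeta,y)$ for all $\zeta\in\mathbb R^D$.

Set $y_0\equiv\zeta_0$ and $y_{i+1}=F(\zeta,y_i)$. The function $y_d$ is a polynomial in $\zeta$ with coefficients smooth in $t$. Hence $h(\zeta)=h_{y_d}(T)$ is smooth on $\mathbb R^D$.

Now let $\zeta=\zeta(x)$ with $x\in K$. On the ball $\|y\|_\infty\le c_*+1$ we have $F(\zeta,y)=J(x)+O(a)$, and $F$ is Lipschitz in $y$ with constant $O(a)$. For small $a$ the iterates therefore stay in this ball, and $\|y_{d+1}-y_d\|_\infty=O(a^{d+1})$. By (9),
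$$w(t)=y_d(t)-J\big(xh_{y_d}(t)\exp(as(t))\big)$$
is $O(a^{d+1})$. With this error, $xh_{y_d}(t)$ is an exact solution of (3). ∎

**Theorem 3.** *Let Assumption 1 hold, and let a plan with $r$ frequencies satisfy*
$$1+r+\dots+r^d<\mu(m-1)\tag{10}$$
*for some integer $d\geq1$. Then there are $C,a_0>0$ such that the plan does not synchronize with margin $Ca^{d+1}$ at any amplitude $0<a<a_0$.*

*Proof.* Take $C$ and $h$ from Lemma 4, and put $P(x)=x\,h(\zeta(x))$. This map moves points of $K$ by $O(a)$, so for small $a$ it maps $K$ into the domain of the chart. Fix such an $a$, and suppose that the plan synchronizes with margin $Ca^{d+1}$.

By concatenating the errors of Lemma 4, we see that each orbit of $P$ starting in $K_c$ consists of the values at times $0,T,2T,\dots$ of a solution covered by Definition 3. Thus $P^i(K_c)$ lies in the interior of $K$ for all $i$, and there is $M\geq1$ such that $P^i(K_c)\subset K_\varepsilon$ for $i\ge M$.

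Fix $\varepsilon'\in(\varepsilon,c)$. For $u\in G^m$, define $P_u(x)=P(x)u$. By continuity and compactness, for all $u$ in a neighborhood $U$ of the identity, $P_u$ maps $K$ into the domain of the chart and
$$P_u^i(K_c)\subset K\quad(1\le i\le M-1),\qquad P_u^i(K_c)\subset K_{\varepsilon'}\quad(M\le i\le2M-1).$$
Apply Theorem 1 in the chart, with $S_0=K_{\varepsilon'}$, $S_1$ the interior of $K_c$, and $S_2=K$. It shows that $P_u$ has a fixed point $x$ for every $u\in U$.

Write $x=\pi(g)$, with $g_1$ the identity of $G$. The fixed point equation says that
$$g\,h(\zeta(x))\,u=(\gamma,\dots,\gamma)\,g$$
for some $\gamma\in G$. Hence $U$ is contained in the image of the smooth map $\Theta:\mathbb R^D\times G\times G^{m-1}\to G^m$ given by
$$\Theta(\zeta,\gamma,g_2,\dots,g_m)=h(\zeta)^{-1}\big(\gamma,\ g_2^{-1}\gamma g_2,\ \dots,\ g_m^{-1}\gamma g_m\big).$$

For fixed $\gamma$, the map $g_j\mapsto g_j^{-1}\gamma g_j$ has rank $n-\dim\ker(\mathrm{Ad}_\gamma-I)\le n-\mu$. By (10), the rank of $\Theta$ is therefore everywhere at most
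$$D+n+(m-1)(n-\mu)=nm+D-\mu(m-1)<nm .$$
By Sard's theorem the image of $\Theta$ has measure zero, so it cannot contain $U$. This is a contradiction. ∎

### D. The least number of frequencies

We can now state the main result.

**Theorem 4.** *Let $G$ be a connected Lie group and let Assumption 1 hold. For every basis of $\mathfrak g$ and all $0<\varepsilon<c<c_*$, the least number $r_*$ of frequencies that gives synchronization with a margin of order $a^2$, in the sense of Definition 3, satisfies*
$$\max\Big\{b(m-1),\ \sqrt{\mu(m-1)}-1\Big\}\ \le\ r_*\ \le\ \max\Big\{b(m-1),\ \big\lceil2n^{3/2}\sqrt m\,\big\rceil+n^2\Big\}.$$
*In particular:*

*(i) If $b\ge1$ and $m\ge9n^3$, then $r_*=b(m-1)$. This is also the least number when measurements are exact.*

*(ii) If $b=0$, then $r_*$ has order $\sqrt m$ as $m\to\infty$, with constants depending only on $n$.*

*Proof.* Lemmas 1 and 2 and Theorem 2 give the upper bound. Proposition 1 gives $r_*\ge b(m-1)$.

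For small $a$, a margin $\eta a^2$ includes the margin $Ca^3$. Theorem 3 with $d=2$ therefore gives
$$(r_*+1)^2>1+r_*+r_*^2\ge\mu(m-1).$$
Since $\mu\ge1$, statement (ii) follows.

If $m\ge9n^3$, then $2n^{3/2}\sqrt m\le2m/3$ and $n^2+2\le m/3$. The second entry of the upper bound is then at most $m-1$. Together with Proposition 1, this proves (i). ∎

**Remark 1.** The order of the margin in Theorem 2 cannot be improved with a sublinear number of frequencies. By Theorem 3 with $d=1$, a plan with $r<\mu(m-1)-1$ fails at small amplitudes for some errors of size $O(a^2)$.

**Remark 2.** The lower bounds use only that $s$ is smooth and periodic, with values in the span of $r$ vectors. If the dithers may have arbitrary phases, they hold with $2r$ in place of $r$.

**Remark 3.** For $b=0$, Theorem 4 does not exclude synchronization with $o(\sqrt m)$ frequencies when $w=0$. Theorem 3 shows that, for large $m$, any such plan would fail at small amplitudes for some errors of size $O(a^3)$.

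## V. Example on $SO(3)$

For a connected graph on the agents with edge set $\mathcal E$, consider the cost used in [1],
$$J(g)=\frac12\sum_{(j,j')\in\mathcal E}\operatorname{tr}\big((g_j-g_{j'})^T(g_j-g_{j'})\big).\tag{11}$$
Its Hessian at $o$ is the bilinear form
$$(A,B)\mapsto\sum_{(j,j')\in\mathcal E}\operatorname{tr}\big((A^j-A^{j'})^T(B^j-B^{j'})\big).\tag{12}$$
This form is positive definite on $\mathfrak g^m/\mathfrak g_c$, so Assumption 1 holds. For $SO(3)$ we have $n=3$, $b=0$ and $\mu=1$.

A separating assignment is now a family of triples, any two of which meet in at most one point. By Kirkman's theorem [14], for every $r\equiv1,3\pmod6$ there is a Steiner triple system on $r$ points, that is, a family of $r(r-1)/6$ triples containing each pair exactly once.

**Corollary 1.** *On $SO(3)$, every cost satisfying Assumption 1 has*
$$\sqrt{m-1}-1\le r_*<\sqrt{6m}+5 .$$
*The upper bound is achieved with equal weights.*

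*Proof.* The interval $[\sqrt{6m}+1,\sqrt{6m}+5)$ contains an integer $r\equiv1,3\pmod 6$, and this integer satisfies $r(r-1)/6\ge m$. Give each agent its own triple of a Steiner triple system, and apply Lemma 1 and Theorem 2. The lower bound is given by Theorem 4. ∎

For instance, a Steiner triple system on 79 points has 1027 triples, which gives the count quoted in the introduction.

In Corollary 1 the width of the band may depend on the cost and on $\varepsilon$. For the costs (11), a slightly larger plan removes this dependence. Let $R$ be the least prime with $R\ge\max\{n,\sqrt m\}$, so that $R=(1+o(1))\sqrt m$ as $m\to\infty$. Label the agents by distinct pairs $(u,v)\in\mathbb Z_R^2$, and give axis $i$ of agent $(u,v)$ the frequency with label
$$(i,\ u+iv \bmod R).\tag{13}$$
This uses at most $nR$ frequencies. Two labels with different $i$ determine $(u,v)$, so the assignment is separating whenever $b=0$.

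**Corollary 2.** *Use a basis of $\mathfrak{so}(3)$ that is orthogonal for $\operatorname{tr}(X^TY)$, as in [1]. There is one plan, with equal weights and at most $3R$ frequencies, that serves the cost (11) for every connected graph on the $m$ agents and all $0<\varepsilon<c<c_*$. In each case it synchronizes with margin $\eta a^2$ for some $\eta>0$ and all sufficiently small $a$.*

*Proof.* In (13), each frequency is used on a single axis. If $A_k$ and $A_l$ belong to the same axis, they commute. If they belong to different axes, (12) and orthogonality give $H_{kl}(o)=0$. Thus $H(o)=0$, and Theorem 2 supplies a $\delta$ that is independent of $c$ and $\varepsilon$. There are finitely many graphs, each with its own fixed $c_*$, and we take the smallest of their values of $\delta$. ∎

## VI. Example on $SE(3)$

Represent $SE(3)$ by $4\times4$ homogeneous matrices. Then (11) is the sum of the rotational and translational costs used in [1]. It is $G_c$ invariant, because the last row of $g_j-g_{j'}$ vanishes and left multiplication acts on the other rows by a rotation. Formula (12) still holds, and hence so does Assumption 1.

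Brackets of rotations span the rotations, and brackets of rotations with translations span the translations. Thus $b=0$. Every element of $SE(3)$ is a screw motion and commutes with the rotations about its axis and the translations along it. Thus $\mu\ge2$.

**Corollary 3.** *Let $R$ be the least prime with $R\ge\max\{6,\sqrt m\}$. On $SE(3)$, every cost satisfying Assumption 1 has*
$$\sqrt{2(m-1)}-1\le r_*\le6R .$$
*For the costs (11) and a basis orthogonal for $\operatorname{tr}(X^TY)$, one plan with at most $6R$ frequencies serves every connected graph and every accuracy, in the sense of Corollary 2.*

*Proof.* Apply Lemma 1 and Theorem 2 to (13) with $n=6$, and use Theorem 4 for the lower bound. The proof of Corollary 2 gives the last statement. ∎

For planar rigid bodies the answer is different. The group $SE(2)$ has $n=3$ and $b=1$, so Theorem 4 gives $r_*=m-1$ for $m\ge243$. Under the algorithm (2), a large team in the plane therefore needs a linear number of frequencies, while a team in space needs only order $\sqrt m$.
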